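# Gaussian approximation and block bootstrap for high dimensional time series with separated coordinates: the exact dimension range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum of a normalized sum of $n$ serially dependent $p$-dimensional vectors. The coordinates are sub-exponential and have geometrically decaying physical dependence. We assume that they are *separated*: each coordinate of the sum has variance bounded below and only boundedly many near duplicates. The series may be nonstationary and its covariance matrix may be singular. Over this class, in dimension at most $p$, the Gaussian approximation holds uniformly if and only if $\log p=o(n^{1/3})$. The block bootstrap with random signs and block length $b$ is uniformly consistent if and only if $\log(ep)\ll b\ll n/\log^2(ep)$. The Gaussian approximation keeps the same range if sub-exponential tails are replaced by a bounded fourth moment of the largest coordinate. Under separation we also find the critical exponent for Weibull tails and stretched exponential dependence.

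## 1. Introduction

Suppose that centered vectors $x_1,\dots,x_n\in\mathbb R^p$ are generated from i.i.d. innovations $\{\epsilon_i\}_{i\in\mathbb Z}$ by

$$x_i=(x_{i1},\dots,x_{ip})'=\mathcal G_i(\dots,\epsilon_{i-1},\epsilon_i).\tag{1}$$

The filters $\mathcal G_i$, the innovations and the dimension may all change with $n$. Put $X=n^{-1/2}\sum_{i=1}^nx_i$ and $\Sigma=(\sigma_{jk})=\operatorname{cov}(X)$, and let $Y\sim N(0,\Sigma)$ be independent of the data. With $T_X=\max_jX_j$ and $T_Y=\max_jY_j$, we ask how large $p$ may be if

$$\rho_n=\sup_{t\in\mathbb R}|P(T_X\le t)-P(T_Y\le t)|\tag{2}$$

is to vanish, and whether the law of $T_X$ can be estimated throughout that range.

For independent vectors this theory began with Chernozhukov, Chetverikov and Kato [3]. Skewness alone destroys the approximation when $\log p$ is of order $n^{1/3}$ [12]. For bounded independent vectors with any covariance matrix, $\log p=o(n^{1/3})$ is now known to suffice [6]; see also [13].

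For time series, Zhang and Cheng [20] assumed geometric decay of the physical dependence measure [17] of each coordinate, at a single moment order. Under sub-exponential tails or a fourth moment envelope, they proved $\rho_n\lesssim n^{-(1-11c)/8}$ for $\log p\lesssim n^c$ and $c<1/11$. Related results are in [1, 18], and block multiplier bootstraps are studied in [5, 19]. Recently, Jirak, Peer and Wu [11] obtained the bound $K_0\log^{3/2}(ep)/\sqrt n$ for stationary series. Their $K_0$ measures dependence at moment order $\log(np)$, and under the conditions of [20] it can be a power of $\log p$. This loss is real. One coordinate among exponentially many can have a long excursion at a high level, and without a restriction on $\Sigma$ the approximation can fail far below $n^{1/3}$ (Theorem 3.1(iv)).

We show that the loss disappears when coordinates do not have many near duplicates. Add this separation condition to those of [20, Corollary 2.2], with their scale parameter bounded. Then

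$$\rho_n\lesssim\{\log^3(ep)/n\}^{1/8}.$$

So the admissible dimension is exactly that of bounded independent data. We also determine all block lengths for which the bootstrap with random signs is uniformly consistent. The single choice $b\asymp n^{1/3}$ works in the entire range.

Covariance restrictions of this kind have been used for independent observations. Fang, Koike, Liu and Zhao [9] assume that pairs or triples of coordinates are nondegenerate, and [22] studies a pairwise correlation gap. Under an eigenvalue bound, [21] obtains the dimension range of independent coordinates for Weibull tails. Our results allow serial dependence and singular $\Sigma$ together.

The proof starts from the smooth maximum used in [2, 3, 20]. With smoothing parameter $\beta$, its error is usually bounded by $\beta^{-1}\log p$, which forces $\beta\gg\log^{3/2}p$. We enclose the maximum between two smooth functions and show that, under separation, $\beta\gg\log^{1/2}p$ is enough. At this smaller value, the probability of a long excursion in a given coordinate outweighs its effect on the smooth maximum.

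Section 2 states the approximation and bootstrap results. Section 3 shows that their ranges cannot be enlarged. Proofs are given in the Appendix.

Throughout, $n\ge2$ and $L=\log(ep)$. We write $|\cdot|_\infty$ for the largest absolute entry, $[x]_B=(x\wedge B)\vee(-B)$ for clipping at level $B$, and $\bar\Phi$ for the standard normal tail. Inequalities and scalar functions act on vectors coordinatewise. We put

$$d(U,V)=\sup_{a\in\mathbb R^p}|P(U\le a)-P(V\le a)|,$$

so that $\rho_n\le d(X,Y)$. The letter $C$ denotes constants depending only on the fixed parameters $c_1\ge1\ge c_2>0$, $K$, $\alpha$ and $\nu$ below.

## 2. Gaussian approximation theory

### 2.1. Separated coordinates

**Assumption 2.1.** For every $j$, we have $\sigma_{jj}\ge c_2$, and at most $K$ indices $k$ (counting $k=j$) satisfy $\operatorname{var}(X_j-X_k)<c_2$.

Given a lower bound on the variances, this holds if the correlations are bounded away from one. It also holds if the correlation matrix has bounded largest eigenvalue.

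Fix a nonincreasing $\varphi\in C^4(\mathbb R)$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $\beta>0$ and $a\in\mathbb R^p$, let

$$\Lambda_1(z)=\log\sum_je^{\beta(z_j-a_j)},\qquad \Lambda_2(z)=\log\sum_je^{2\beta(z_j-a_j)}.$$

Then

$$\Lambda_2(z)-\Lambda_1(z)\le\beta\max_j(z_j-a_j)\le\Lambda_1(z).\tag{3}$$

Hence $m_a^-=\varphi(\Lambda_1+1)$ and $m_a^+=\varphi(\Lambda_2-\Lambda_1)$ satisfy

$$m_a^-(z)\le1\{z\le a\}\le m_a^+(z).\tag{4}$$

More generally, let $\mathcal M_\beta$ consist of the functions $m=h(\Lambda_1,\dots,\Lambda_4)$, in any dimension, where now

$$\Lambda_k(z)=\log\sum_jw_{kj}e^{\beta_kz_j},\qquad \beta_k\in\{\beta,2\beta\},$$

and each $(w_{kj})_j$ is nonnegative and nonzero. The function $h\in C^4$ takes values in $[0,1]$, and its derivatives up to order four are bounded by a fixed constant. We choose this constant so that $\mathcal M_\beta$ contains $m_a^\pm$ and the maps $(z,z')\mapsto m_a^\pm(z)m_a^\pm(z')$.

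**Proposition 2.1.** *Suppose that Assumption 2.1 holds and $\max_j\sigma_{jj}\le C$. Then, with a constant not depending on $K$,*

$$E\{m_a^+(Y)-m_a^-(Y)\}\le C\log(eK)\sqrt L/\beta.$$

*Consequently, every random vector $S$ satisfies*

$$d(S,Y)\le\sup_{m\in\mathcal M_\beta}|Em(S)-Em(Y)|+C\log(eK)\sqrt L/\beta.\tag{5}$$

The reason is that the weights proportional to $e^{\beta(Y_j-a_j)}$ concentrate on a few coordinates once $\beta\gg\sqrt L$. This is the freezing phenomenon of Derrida's random energy model [7], and the identity we use to prove it is standard in spin glass theory [16]. Because of (4), freezing is needed only for the Gaussian vector.

### 2.2. Time series under physical dependence

Let $x_i^{(l)}$ be obtained from (1) by replacing $\epsilon_{i-l}$ with an independent copy. Put $\theta_{l,j}=\max_i\|x_{ij}-x_{ij}^{(l)}\|_2$ and $\Theta_{k,j}=\sum_{l\ge k}\theta_{l,j}$.

**Assumption 2.2.** For some $0<\nu\le1$, all $i,j$ and all $k\ge0$,

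$$Ex_{ij}^4\le c_1,\qquad \Theta_{k,j}\le\delta(k):=c_1\exp(-c_2k^\nu).$$

We consider two tail conditions:

$$\max_{i,j}E\exp(c_2|x_{ij}|^\alpha)\le c_1\quad\text{for some }0<\alpha<\infty,\tag{6}$$

$$\max_iE|x_i|_\infty^4\le c_1.\tag{7}$$

Under (6), put

$$\tau=1/\alpha+1/\nu,\qquad \kappa=\max\{3,\,2\tau-1\}.$$

The sub-exponential setting of [20] is $\alpha=\nu=1$, where $\tau=2$ and $\kappa=3$.

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2 and condition (6),*

$$d(X,Y)\le C\{(L^3/n)^{1/8}+(L^{2\tau-1}/n)^{1/2}\}.$$

*In particular, $\rho_n\to0$ if $\log p=o(n^{1/\kappa})$.*

The same combination $\tau$ of tails and memory appears in the scalar Bernstein inequality of Merlevède, Peligrad and Rio [14].

After clipping, four moments of each coordinate are enough. Let $\tilde X=n^{-1/2}\sum_i[x_i]_{n^{3/10}}$.

**Theorem 2.2.** *Under Assumptions 2.1 and 2.2 with $\nu=1$,*

$$d(\tilde X,Y)\le C(L^3/n)^{1/8}.$$

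*If (7) also holds, then $d(X,Y)$ obeys the same bound.*

**Remark 2.1.** If $K$ grows with $n$, the proofs of both theorems go through with $L\log^2(eK)$ in place of $L$ and constants free of $K$. So polynomially many (in $n$) near duplicates cost only logarithmic factors.

The simulations in [20] suggest that the approximation is especially accurate in the upper tail. The next result gives vanishing relative error there.

**Corollary 2.1.** *Under the conditions of Theorem 2.1, if $t_n\ge0$ and $L+t_n^2=o(n^{1/\kappa})$, then*

$$\sup_{t\le t_n}\left|\frac{P(T_X>t)}{P(T_Y>t)}-1\right|\to0.$$

We do not claim that the power $1/8$ is optimal. For stationary series, our method combines with the theorem of [11] to give a nearly root-$n$ rate. No other result here depends on [11].

**Theorem 2.3.** *Under the conditions of Theorem 2.1, if $\mathcal G_i$ does not depend on $i$, then*

$$d(X,Y)\le C(\log n)^{2\tau+1}(L^\kappa/n)^{1/2}.$$

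For $\tau\le2$ this matches, up to the power of $\log n$, the optimal rate $L^{3/2}/\sqrt n$ for bounded independent data [6].

### 2.3. Block bootstrap

Split $\{1,\dots,n\}$ into $N=\lceil n/b\rceil$ consecutive blocks $I_1,\dots,I_N$ of length $b\le n$, the last possibly shorter. Let $\omega_1,\dots,\omega_N$ be independent uniform signs, independent of the data, and write $\omega(i)=\omega_k$ for $i\in I_k$. With $\bar x$ the sample mean, define

$$X^*=\frac1{\sqrt n}\sum_{i=1}^n\omega(i)(x_i-\bar x),\qquad \rho_n^*=\sup_t\big|P(T_{X^*}\le t\mid x_1,\dots,x_n)-P(T_X\le t)\big|.$$

**Theorem 2.4.** *Let Assumptions 2.1 and 2.2 hold, and suppose that*

$$L/b\to0,\qquad L^2b/n\to0.\tag{8}$$

*Then $E\rho_n^*\to0$ in each of the following cases:*

1. *condition (6) holds and $L^\kappa=o(n)$;*
2. *$\nu=1$, and $X$ and $X^*$ are computed from the clipped data $[x_i]_{n^{3/10}}$;*
3. *$\nu=1$ and condition (7) holds.*

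Condition (8) implies $L^3=o(n)$. Conversely, if $L^3=o(n)$, then $b=\lceil n^{1/3}\rceil$ satisfies (8).

### 2.4. Example

**Example 2.1 (Time-varying linear model).** Let $x_i=\sum_{l\ge0}A_{i,l}\epsilon_{i-l}$, where $\epsilon_i\in\mathbb R^q$ has i.i.d. entries from a fixed standardized sub-exponential law. Suppose that the rows of $A_{i,l}$ have Euclidean norm $O(\varrho^l)$, uniformly, for some $\varrho<1$. Then $\theta_{l,j}=O(\varrho^l)$, and multiplying moment generating functions gives (6) with $\alpha=1$.

We have $X=n^{-1/2}\sum_{s\le n}\Psi_s\epsilon_s$, where $\Psi_s=\sum_{i=s\vee1}^nA_{i,i-s}$. Thus Assumption 2.1 holds if the rows of $n^{-1/2}(\Psi_n,\Psi_{n-1},\dots)$ stay away from zero and from each other. This allows factor models $A_{i,l}=a_{i,l}A$ with $q\asymp\log p$, in which $\Sigma$ has rank at most $q$.

## 3. Sharpness

Let $\mathcal P_{n,p}$ be the class of series of dimension at most $p$ that satisfy Assumptions 2.1 and 2.2 and (6) with $\alpha=\nu=1$. In this section $c_1$ is a sufficiently large constant and $c_2$ a sufficiently small one.

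**Theorem 3.1.** *Let $p=p_n$ and $b=b_n$.*

*(i) $\sup_{\mathcal P_{n,p}}\rho_n\to0$ if and only if $\log p=o(n^{1/3})$.*

*(ii) $\sup_{\mathcal P_{n,p}}E\rho_n^*\to0$ if and only if (8) holds.*

*(iii) If $\tau>2$ and $\log p\sim4n^{1/\kappa}$, there are stationary series with independent coordinates that satisfy the conditions of Theorem 2.1 and have $\rho_n\to1$.*

*(iv) If $n^{1/5}\ll\log p\ll n^{1/3}$, there are stationary series that meet every requirement of $\mathcal P_{n,p}$ except the bound on near duplicates, and have $\rho_n\to1$.*

The necessity in (i) is the known skewness obstruction [12]. Its example is bounded and i.i.d., so together with (iii) it shows that $1/\kappa$ is the critical exponent for every $\alpha$ and $\nu$.

## Appendix

### A.1. Proofs for Section 2.1 and properties of the test functions

**Proof of Proposition 2.1.** Let $\pi$ be the probability vector with $\pi_j\propto e^{\beta(Y_j-a_j)}$. Gaussian integration by parts gives

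$$\frac\beta2E\sum_{j,k}\pi_j\pi_k\operatorname{var}(Y_j-Y_k)=E\sum_j\pi_jY_j\le E\max_jY_j\le C\sqrt L.$$

Since $\pi_j\pi_k\le(\pi_j^2+\pi_k^2)/2$, the pairs with $\operatorname{var}(Y_j-Y_k)<c_2$ have total weight at most $K\sum_j\pi_j^2$. If $\sum_j\pi_j^2<1/(2K)$, the other pairs therefore have weight at least $1/2$. By Markov's inequality,

$$P\Big(\sum_j\pi_j^2<\frac1{2K}\Big)\le C\sqrt L/\beta.\tag{9}$$

The outer terms of (3), evaluated at $Y$, differ by $-\log\sum_j\pi_j^2$. Outside the event in (9), it follows that $m_a^+(Y)=m_a^-(Y)$ unless $\beta|\max_j(Y_j-a_j)|\le1+\log(2K)$.

Nazarov's inequality [4, Lemma A.1] states that, if all variances are at least $c_2$, then for every interval $J$,

$$P\{\max_j(Y_j-a_j)\in J\}\le C\sqrt L\,|J|.\tag{10}$$

This proves the first claim. The second follows from (4). ∎

Given $m\in\mathcal M_\beta$, let $\pi^{(k)}(z)$ be the probability vector proportional to $(w_{kj}e^{\beta_kz_j})_j$. Put $\pi=\frac14\sum_k\pi^{(k)}$ and $\langle f\rangle_z=\sum_j\pi_j(z)f_j$.

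**Lemma A.1.** *For $m\in\mathcal M_\beta$ and $1\le s\le4$,*

$$\sum_{j_1,\dots,j_s}|\partial_{j_1\cdots j_s}m(z)|\le C\beta^s,\qquad |D^4m(z)[v_1,\dots,v_4]|\le C\beta^4\prod_{l=1}^4\langle v_l^4\rangle_z^{1/4},\tag{11}$$

$$\pi_j(z+v)\le\pi_j(z)\min\big\{e^{4\beta|v|_\infty},\ 4e^{2\beta|v_j|}\langle e^{2\beta|v|}\rangle_z\big\},\tag{12}$$

$$|m(z+v)-m(z)|\le C\langle e^{2\beta|v|}-1\rangle_z.\tag{13}$$

**Proof.** The derivatives of $\Lambda_k$ are powers of $\beta_k$ times cumulants under $\pi^{(k)}$. By the chain rule, $D^sm(z)[v_1,\dots,v_s]$ is a sum of boundedly many terms. Each is a coefficient of size $O(\beta^s)$ times a product, over the cells $F$ of a partition of $\{1,\dots,s\}$, of moments $\sum_j\pi_j^{(k)}(z)\prod_{l\in F}v_{lj}$, where $k$ may depend on $F$. Such a product is a tensor whose entries are nonnegative and sum to one. This gives the first bound in (11). Hölder's inequality and $\pi^{(k)}\le4\pi$ give the second.

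Next,

$$\pi_j^{(k)}(z+v)=\pi_j^{(k)}(z)\,e^{\beta_kv_j}\,e^{\Lambda_k(z)-\Lambda_k(z+v)},$$

and Jensen's inequality gives

$$|\Lambda_k(z+v)-\Lambda_k(z)|=\Big|\log\sum_j\pi_j^{(k)}(z)e^{\beta_kv_j}\Big|\le\log\sum_j\pi_j^{(k)}(z)e^{2\beta|v_j|}.$$

These imply (12). Since $h$ is Lipschitz and $\log y\le y-1$, they also imply (13). ∎

**Lemma A.2.** *Let $m\in\mathcal M_\beta$.*

*(a) Centered Gaussian vectors $G,G'$ satisfy $|Em(G)-Em(G')|\le C\beta^2|\operatorname{cov}(G)-\operatorname{cov}(G')|_\infty$.*

*(b) Let $\{\xi_k\}$ and $\{\xi_k'\}$ be finite sequences of independent symmetric vectors with $\operatorname{cov}(\xi_k)=\operatorname{cov}(\xi_k')$. Suppose that each coordinate $y$ of $\xi_k$ or $\xi_k'$ has $E\exp(y^2/\lambda_k^2)\le2$. Then*

$$\Big|Em\Big(\sum_k\xi_k\Big)-Em\Big(\sum_k\xi_k'\Big)\Big|\le C\beta^4\sum_k\lambda_k^4.$$

**Proof.** Part (a) follows from Gaussian interpolation and (11).

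In (b) we may assume $\beta\lambda_k\le1$ for all $k$, since $m$ is bounded. Exchange the summands one at a time, expanding around the sum $z$ of the others. The first three moments agree. By (11) and (12), the remainder for a summand $v$ is at most $C\beta^4\langle v^4e^{2\beta|v|}\rangle_z\langle e^{2\beta|v|}\rangle_z$. As $v$ is independent of $z$, its expectation is at most

$$C\beta^4\max_{j,l}E\big[v_j^4e^{2\beta|v_j|+2\beta|v_l|}\big]\le C\beta^4\lambda_k^4.\qquad∎$$

### A.2. Comparison of smooth functions of a time series

This subsection uses Assumption 2.2 but not Assumption 2.1. We treat two cases together.

- **Case I:** (6) holds, and $v_i=x_i$.
- **Case II:** $\nu=1$, and $v_i=[x_i]_{n^{3/10}}$.

Put $S=n^{-1/2}\sum_iv_i$. We first split $S$ into a bounded short-memory sum and a remainder.

Let $\gamma=c_2/8$ and $c_0=\gamma/128$. For $r\ge0$ define

$$s_r=2^{r+3}\gamma^{-1}\log n,\qquad \ell_r=\lceil s_r^{1/\nu}\rceil,\qquad B_r=\begin{cases}s_r^{1/\alpha}&\text{in Case I},\\ n^{3/10}&\text{in Case II}.\end{cases}$$

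Let $R$ be the least $r\ge1$ with $s_r\ge8\gamma^{-1}\log(pn)$. Put $M=\ell_0$ and

$$H=MB_0+\sum_{r=1}^R\ell_rB_r/s_r.$$

In Case I the terms of the sum grow geometrically, because $\tau>1$. Hence, for $L\le n$,

$$H\le C(L^{\tau-1}+\log^\tau n)\ \text{ in Case I},\qquad H\le Cn^{3/10}\log n\ \text{ in Case II}.\tag{14}$$

Write $E_{i,k}$ for conditional expectation given $\epsilon_{i-k+1},\dots,\epsilon_i$, with $E_{i,0}=E$. We have $\|E_{i,l+1}x_{ij}-E_{i,l}x_{ij}\|_2\le\theta_{l,j}$, and so $\|x_{ij}-E_{i,k}x_{ij}\|_2\le\delta(k)$. The last bound also holds for $[x_{ij}]_B$, since clipping is 1-Lipschitz and $E_{i,k}$ is an orthogonal projection.

Define $v_i^{[r]}=E_{i,\ell_r}[x_i]_{B_r}$. In Case I,

$$\|x_{ij}-[x_{ij}]_{B_r}\|_2\le\|x_{ij}\|_4P(|x_{ij}|>B_r)^{1/4}\le Ce^{-2\gamma s_r}.$$

So in both cases

$$|v_{ij}^{[r]}|\le B_r,\qquad \|v_{ij}-v_{ij}^{[r]}\|_2\le Ce^{-2\gamma s_r}.\tag{15}$$

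Set

$$u_i=v_i^{[0]}-Ev_i^{[0]},\qquad W=\frac1{\sqrt n}\sum_iu_i,\qquad Q=\frac1{\sqrt n}\sum_i\big(v_i^{[R]}-v_i^{[0]}\big),\qquad \Gamma=\operatorname{cov}(W).$$

Then $u_i$ is a function of $\epsilon_{i-M+1},\dots,\epsilon_i$. It satisfies $|u_{ij}|\le2B_0$, $\|u_{ij}\|_4\le C$ and $\|u_{ij}-E_{i,k}u_{ij}\|_2\le\delta(k)$.

Take a product of two or three coordinates of the $u_i$, and let $k$ be the largest gap between consecutive time indices. Apply $E_{i,k}$ to each factor after that gap, $i$ being the time of the factor. The new product has mean zero, because one centered factor is independent of the others. By Hölder's inequality, the mean has changed by at most $C\delta(k)$. The argument for two factors also applies to $x_i$ and $v_i-Ev_i$. Consequently, for all coordinates $j,k,l$,

$$|\operatorname{cov}(x_{ij},x_{i'k})|+|\operatorname{cov}(v_{ij},v_{i'k})|\le C\delta(|i-i'|),\qquad \sum_{i',i''}|Eu_{ij}u_{i'k}u_{i''l}|\le C.\tag{16}$$

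In particular, $\max_j\sigma_{jj}\le C$.

We claim that

$$\begin{aligned}
E|S-W-Q|_\infty&\le Cn^{-2},& |\Gamma-\Sigma|_\infty&\le Cn^{-2}&&\text{in Case I},\\
E|S-W-Q|_\infty&\le Cn^{-2/5},& |\Gamma-\Sigma|_\infty&\le Cn^{-3/5}\log n&&\text{in Case II}.
\end{aligned}\tag{17}$$

Indeed, $S-W-Q=n^{-1/2}\sum_i(v_i-v_i^{[R]}+Ev_i^{[0]})$, and both $e^{-2\gamma s_0}$ and $pe^{-2\gamma s_R}$ are at most $n^{-16}$. So (15) settles Case I. In Case II we use, in addition, $|Ev_{ij}|\le Cn^{-9/10}$ and $\|x_{ij}-v_{ij}\|_{4/3}\le Cn^{-3/5}$. By Hölder's inequality and (16), clipping changes a covariance at lag $k$ by at most $C\min\{n^{-3/5},\delta(k)\}$. Summing over $k$ gives (17).

The next lemma shows that the remainder $Q$ is small under the weights $\pi(W)$, although $|Q|_\infty$ need not be.

**Lemma A.3.** *If $\beta\le c_0\sqrt n/H$, then $E\langle e^{2\beta|Q|}-1\rangle_W\le Cn^{-3}$.*

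**Proof.** Fix $1\le r\le R$. For $k\ge1$ let

$$D_{kj}=\sum_{(k-1)\ell_r<i\le k\ell_r\wedge n}\big|v_{ij}^{[r]}-v_{ij}^{[r-1]}\big|.$$

By (15), $D_{kj}\le2\ell_rB_r$ and $ED_{kj}\le C\ell_re^{-\gamma s_r}$. The variable $D_{kj}$ depends only on innovations indexed by $J_k=((k-2)\ell_r,k\ell_r]$. These intervals are disjoint for indices $k$ of the same parity. Put

$$q_r=\frac{\ell_rB_r}{2s_rH},\qquad \mu_r=\frac{2\beta}{q_r\sqrt n}\le\frac{4c_0s_r}{\ell_rB_r},\qquad f_{kj}=e^{\mu_rD_{kj}}-1.$$

Since $e^y-1\le ye^y$,

$$Ef_{kj}\le Cs_re^{-(\gamma-8c_0)s_r}.\tag{18}$$

Let $A$ be a nonempty set of indices of one parity. Form $W^A$ by deleting from $W$ each $u_i$ whose innovation window meets $\bigcup_{k\in A}J_k$. At most $3\ell_r|A|$ terms are deleted, so

$$4\beta|W-W^A|_\infty\le24\beta\ell_rB_0|A|/\sqrt n\le24c_0s_r|A|.$$

For each $j$, the vector $W^A$ and the variables $f_{kj}$, $k\in A$, are mutually independent. Therefore (12) and (18) give

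$$E\sum_j\pi_j(W)\prod_{k\in A}f_{kj}\le e^{24c_0s_r|A|}\sum_jE\pi_j(W^A)\prod_{k\in A}Ef_{kj}\le\big(Cs_re^{-3\gamma s_r/4}\big)^{|A|}\le(Cn^{-4})^{|A|}.$$

No factor $p$ arises, because the weights sum to one. Now expand $\prod_k(1+f_{kj})-1$ over the at most $n$ indices of a parity $\iota\in\{0,1\}$. This yields

$$E\Big\langle\exp\Big(\mu_r\sum_{k\equiv\iota}D_k\Big)-1\Big\rangle_W\le(1+Cn^{-4})^n-1\le Cn^{-3}.\tag{19}$$

Finally, $2\beta|Q|\le\sum_{r,\iota}q_r\,\mu_r\sum_{k\equiv\iota}D_k$, where $D_k$ is taken at scale $r$, and $\sum_{r,\iota}q_r\le1$. The function $e^y-1$ is increasing, convex and zero at zero, so the lemma follows from (19). ∎

For $W$ we use the leave-one-block-out argument of [20], carried one order further as in [8]. The third order term then has no factor $M$.

**Lemma A.4.** *If $\beta\le c_0\sqrt n/H$ and $m\in\mathcal M_\beta$, then*

$$|Em(W)-Em(Y)|\le C\big(\beta^2|\Gamma-\Sigma|_\infty+\beta^3n^{-1/2}+\beta^4M^3n^{-1}\big).$$

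**Proof.** Let $Z=\sqrt t\,W+\sqrt{1-t}\,Y$ for $0<t<1$, and let a colon denote the entrywise inner product. Gaussian integration by parts gives

$$2\frac d{dt}Em(Z)=t^{-1/2}E\,Dm(Z)[W]-\Sigma:E\,D^2m(Z).\tag{20}$$

Fix $i$. For $k=1,\dots,4$ put

$$\xi=u_i/\sqrt n,\qquad V_k=\sqrt{t/n}\sum_{|i'-i|\le kM}u_{i'},\qquad Z_k=Z-V_k.$$

Then $Z_k$ is independent of $(\xi,V_1,\dots,V_{k-1})$. Let $(\xi',V_1')$ be a copy of $(\xi,V_1)$ independent of everything else.

We first bound the Taylor remainders. Since $\beta|V_k|_\infty\le C$, (12) gives $\pi(z)\le C\pi(Z_4)$ on the convex hull of $Z,Z_1,\dots,Z_4$. If $y$ is independent of $Z_4$, then $E\langle y^4\rangle_{Z_4}\le\max_jEy_j^4$. Consider $D^4m$ at any random point of this hull, with one direction equal to $\xi$ or $\xi'$ and three directions among $V_1,V_1',V_2,V_3$. By (11) and Hölder's inequality, its expected absolute value is at most $C\beta^4t^{3/2}M^3n^{-2}$. We write $\approx$ for equality up to an error of this order.

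We have $E\,Dm(Z_1)[\xi]=0$. Expanding both $Dm(Z)$ and $Dm(Z_1)$ around $Z_2$ gives

$$E\,Dm(Z)[\xi]\approx E\,D^2m(Z_2)[\xi,V_1]+E\,D^3m(Z_2)[\xi,V_1,V_2-V_1/2].\tag{21}$$

In the last term, $Z_2$ may be replaced by $Z_3$ up to $\approx$. The expectation then factorizes, and (11) and (16) bound it by $C\beta^3tn^{-3/2}$.

The first term on the right of (21) equals $E\,D^2m(Z_2)[\xi',V_1']$. Expanding around $Z_3$ gives

$$E\{D^2m(Z)-D^2m(Z_2)\}[\xi',V_1']\approx E\,D^3m(Z_3)[\xi',V_1',V_2]=0,$$

because $V_2$ is centered and independent of $(Z_3,\xi',V_1')$. So that term is $\approx E(\xi\otimes V_1):E\,D^2m(Z)$.

The matrices $E(\xi\otimes V_1)$ sum over $i$ to $\sqrt t\,\Gamma$. Substitute into (20), use (11), and integrate over $t$. ∎

**Proposition A.1.** *In either case, if $\beta\le\min\{n^{1/6},c_0\sqrt n/H\}$ and $m\in\mathcal M_\beta$, then*

$$|Em(S)-Em(Y)|\le C(\beta^3n^{-1/2}+n^{-1/5}).$$

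**Proof.** By (11) and (17), $E|m(S)-m(W+Q)|\le Cn^{-1/5}$. By (13) and Lemma A.3, $E|m(W+Q)-m(W)|\le Cn^{-3}$. Now apply Lemma A.4, noting that $\beta^2|\Gamma-\Sigma|_\infty+\beta^4M^3/n\le Cn^{-1/5}$. ∎

### A.3. Proofs of the main results in Sections 2.2 and 2.3

**Proof of Theorems 2.1 and 2.2.** We may assume $L^3\le n$. Take $\beta=\min\{(nL)^{1/8},c_0\sqrt n/H\}$, which is at most $n^{1/6}$. Then (5) and Proposition A.1 give

$$d(S,Y)\le C\{(L^3/n)^{1/8}+H\sqrt{L/n}\}.$$

By (14), the last term is at most $C\{(L^{2\tau-1}/n)^{1/2}+n^{-1/8}\}$ in Case I. In Case II, (14) shows that $\beta=(nL)^{1/8}$ for all large $n$, so this term does not occur. Under (7),

$$P\big(\max_i|x_i|_\infty>n^{3/10}\big)\le c_1n^{-1/5},\tag{22}$$

which transfers the bound from $\tilde X$ to $X$. ∎

**Proof of Corollary 2.1.** Take any sequence $t\le t_n$, and write $q_X=P(T_X>t)$ and $q_Y=P(T_Y>t)$. If $q_Y\ge1/2$, Theorem 2.1 applies directly.

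Otherwise, stack $J=\lceil1/q_Y\rceil$ independent copies of the series. The stacked series satisfies the same assumptions. Since $q_Y\ge\bar\Phi(t_n/\sqrt{c_2})$, we have $\log(epJ)=o(n^{1/\kappa})$. Theorem 2.1 gives $(1-q_X)^J-(1-q_Y)^J\to0$. The second power stays away from $0$ and $1$. Hence $\log(1-q_X)/\log(1-q_Y)\to1$, and so $q_X/q_Y\to1$. ∎

**Proof of Theorem 2.3.** We use the following case of [11, Theorem 1.1]. Let $\{u_i\}$ be centered, stationary and causal, with normalized sum $W$ and covariance $\Gamma=\operatorname{cov}(W)$ of positive diagonal. Take an integer $q\ge16\max\{4,\lceil\log(enp)\rceil\}$. Suppose that for each $j$ and $k$, the order $q$ physical dependence coefficients of $u_{ij}/\sqrt{\Gamma_{jj}}$ sum over lags $l\ge k$ to at most $K_0/(1+k)$, where $K_0\ge1$. Then $d(W,N(0,\Gamma))\le CK_0L^{3/2}/\sqrt n$.

We may assume that $n$ is large and $L^\kappa\le n$. Our $u_i$ satisfy the hypothesis with $K_0=CM^2B_0$. To replace $\Gamma$ by $\Sigma$, use (17), Lemma A.2(a) and (5) with $\beta=\sqrt n$. This gives

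$$d(W,Y)\le C(\log n)^{2\tau}L^{3/2}/\sqrt n.\tag{23}$$

Now take $\beta=c_0\sqrt n/H$ and put $\Delta=d(W,Y)+\sqrt L/\beta$. Fix $a$, and define

$$U=\beta\max_j(W_j-a_j),\qquad V=\log\sum_je^{\beta(W_j-a_j)}.$$

We claim that for every real $y$,

$$P(U\le y<V)\le C\Delta.\tag{24}$$

The probability is at most twice $E[1\{U\le y\}\{1-\exp(-e^{V-y})\}]$. For independent standard exponential variables $\mathcal E_j$,

$$\exp(-e^{V-y})=P\{\beta(W_j-a_j)\le y+\log\mathcal E_j\text{ for all }j\mid W\}.$$

So the expectation is an orthant probability minus a mixture of orthant probabilities. It changes by at most $2d(W,Y)$ when $W$ is replaced by $Y$. After this replacement, $V\le U+\log(2K)$ outside the event in (9). Also $E[e^{U-y}1\{U\le y\}]\le C\sqrt L/\beta$ by (10). This proves (24).

By Lemma A.3 and (17), with probability at least $1-C/n$,

$$\beta(W_j-a_j)+2\beta|X_j-W_j|\le V+\log2\quad\text{for all }j.\tag{25}$$

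Work on this event. Exclude also the events in (24) for $y=-1$ and for $y=2^k\le2L$, $k\ge1$.

If $U\le-1$, then $V\le-1$, and (25) gives $X\le a$. If $U>1$, then $V\le2U$. This follows from the dyadic exclusions when $U<L$, and from $V\le U+L$ otherwise. At a coordinate attaining $U$, (25) then gives

$$\beta(X_j-a_j)\ge U-(V-U+\log2)/2>0.$$

Thus $\{U\le-1\}\subset\{X\le a\}\subset\{U\le1\}$ outside an event of probability $C\Delta\log(eL)+C/n$. By (10), both $P(U\le-1)$ and $P(U\le1)$ are within $C\Delta$ of $P(Y\le a)$. The theorem follows from (14) and (23). ∎

**Proof of Theorem 2.4.** By (22), it suffices to treat Cases I and II. Following Hoeffding [10], we compute the conditional law through two independent draws of the signs. Fix $A\ge1$ and put $\beta=A\sqrt L$. By (14), Proposition A.1 applies in dimension $2p$ for all large $n$.

*Step 1: Gaussian blocks.* Let $S^\omega=n^{-1/2}\sum_i\omega(i)v_i$, and let $\omega'$ be an independent copy of $\omega$. Let $\eta_k,\eta_k'$, $k\le N$, be independent centered Gaussian vectors with the covariance of $n^{-1/2}\sum_{i\in I_k}x_i$.

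For fixed signs, the series $(\omega(i)x_i,\omega'(i)x_i)$ satisfies the hypotheses of Section A.2 with unchanged constants. Clipping commutes with changes of sign. By (16), pairs of times in different blocks contribute at most

$$C\frac{N-1}n\sum_kk\,\delta(k)\le C/b$$

to any covariance entry of its normalized sum. So for $\tilde m\in\mathcal M_\beta$ on $\mathbb R^{2p}$, Proposition A.1 and Lemma A.2(a) give

$$\Big|E\tilde m(S^\omega,S^{\omega'})-E\tilde m\Big(\sum_k(\omega_k\eta_k,\omega_k'\eta_k)\Big)\Big|\le C\Big(\frac{\beta^3}{\sqrt n}+n^{-1/5}+\frac{\beta^2}b\Big).$$

*Step 2: Decoupling the two draws.* The vectors $(\omega_k\eta_k,\omega_k'\eta_k)$ and $(\eta_k,\eta_k')$ are symmetric and have equal covariance. Their coordinates are normal with variance at most $Cb/n$. By Lemma A.2(b), exchanging them for all $k$ costs $C\beta^4b/n$. Restoring the covariances between blocks costs $C\beta^2/b$. Hence, with $Y'$ an independent copy of $Y$, condition (8) gives

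$$\sup_{\tilde m\in\mathcal M_\beta}|E\tilde m(S^\omega,S^{\omega'})-E\tilde m(Y,Y')|\to0.$$

Apply this to $m(z)$ and to $m(z)m(z')$, where $m=m_a^\pm$. We obtain

$$\sup_aE\big|E[m_a^\pm(S^\omega)\mid x_1,\dots,x_n]-Em_a^\pm(Y)\big|^2\to0.\tag{26}$$

*Step 3: Centering and removal of the smoothing.* The bootstrap vector is $S^\omega-\bar\omega S$, where $\bar\omega=n^{-1}\sum_i\omega(i)=O_P(\sqrt{b/n})$. Theorems 2.1 and 2.2, applied to $x_i$ and to $-x_i$, show that $|S|_\infty=O_P(\sqrt L)$. So $\beta|\bar\omega S|_\infty\to0$ in probability. By (11) and the boundedness of $m_a^\pm$, (26) also holds for the bootstrap vector.

Let $\hat F$ be the bootstrap distribution function of the maximum, and let $F$ be that of $T_Y$. By (4) and Proposition 2.1,

$$\limsup_n\,\sup_tE|\hat F(t)-F(t)|\le C/A.$$

As $A$ is arbitrary, the limit is zero. Since $F$ is continuous, evaluating at its quantiles of orders $1/J,\dots,(J-1)/J$ gives

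$$E\sup_t|\hat F(t)-F(t)|\le1/J+J\sup_tE|\hat F(t)-F(t)|.$$

Let $n\to\infty$ and then $J\to\infty$, and use $d(S,Y)\to0$. ∎

### A.4. Proof of Theorem 3.1

Sufficiency in (i) and (ii) follows from Theorems 2.1 and 2.4, applied to arbitrary sequences in the class. For necessity we may pass to subsequences. We will use

$$\bar\Phi(y)\le\bar\Phi(z)e^{-(y^2-z^2)/2},\qquad y\ge z\ge0.\tag{27}$$

**Part (i).** Choose $p'\le p$ with $\log p'\sim cn^{1/3}$ for some $c>0$. Let all $x_{ij}$, $j\le p'$, be i.i.d., bounded and standardized, with third moment $\mu\ne0$. Cramér's theorem [15, Chapter VIII] gives

$$P(X_1>t)\sim\bar\Phi(t)\exp\{\mu t^3/(6\sqrt n)\}\quad\text{for }0\le t=O(n^{1/6}).$$

Choose $t$ with $p'\bar\Phi(t)=1$. Then $P(T_Y\le t)\to e^{-1}$, whereas $P(T_X\le t)\to\exp(-e^{\mu(2c)^{3/2}/6})$.

**Part (ii).** If $N$ is bounded, take scalar i.i.d. Gaussian data. The bootstrap law has an atom of mass at least $2^{-N}$, so $\rho_n^*\ge2^{-N-1}$. We may therefore assume $N\to\infty$.

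*Short blocks.* Suppose that $L/b$ is bounded away from zero. Let $x_{ij}=g_{ij}+g_{i-1,j}$ with i.i.d. standard normal $g_{ij}$. The coordinates of $X$ are i.i.d. $N(0,\sigma^2)$, where $\sigma^2=4-2/n$.

Put $y_i=\omega(i)-\bar\omega$ and $y_0=y_{n+1}=0$. Given the signs, the coordinates of $X^*$ are i.i.d. centered normal with variance

$$\frac1n\sum_{i=0}^n(y_i+y_{i+1})^2=\frac4n\sum_iy_i^2-\frac1n\sum_{i=0}^n(y_{i+1}-y_i)^2\le4-\frac{4J}n.$$

Here $J\sim\mathrm{Bin}(N-1,1/2)$ counts the sign changes. With probability tending to one, this variance is at most $\sigma^2\{1-1/(4b)\}$.

Choose $z$ with $p\bar\Phi(z)=1/4$, so that $z^2\asymp L$. By (27), there is a constant $\vartheta<1$ such that

$$P(T_{X^*}\le\sigma z)-P(T_X\le\sigma z)\ge\Big(1-\frac\vartheta{4p}\Big)^p-\Big(1-\frac1{4p}\Big)^p-o(1)\ge\frac{3(1-\vartheta)}{16}-o(1).$$

The left side is at most $E\rho_n^*$.

*Long blocks.* Suppose that $L^2b/n$ is bounded away from zero. For any small enough constant $c>0$, we eventually have $p'=\lfloor e^{c\sqrt N}\rfloor\le p$. Given an $N\times p'$ sign matrix $\chi$, define $x_{ij}=\chi_{kj}g_i$ for $i\in I_k$, with i.i.d. standard normal $g_i$.

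Choose $\chi$ uniformly at random. By Hoeffding's inequality, all correlations between distinct coordinates of $X$ are at most $1/2$, with probability at least $1-p'^2e^{-n/(8b)}\to1$. For such $\chi$ the series belongs to $\mathcal P_{n,p}$.

Put $\eta_k=n^{-1/2}\sum_{i\in I_k}g_i$ and $y_k=(\omega_k-\bar\omega)\eta_k$, so that $X_j^*=\sum_k\chi_{kj}y_k$. With $|\cdot|$ the Euclidean norm,

$$|y|^2=|\eta|^2+O_P(1/N),\qquad \sqrt{N/2}\,(|\eta|^2-1)\Rightarrow N(0,1).\tag{28}$$

With probability tending to one, $\sum_ky_k^4\le C/N$ and $1/2\le|y|^2\le2$. Condition on such a $y$, leaving $\chi$ random. Lemma A.2(b) and (5), with $\beta=A\sqrt{\log(ep')}$, give

$$d\big(X^*,N(0,|y|^2I)\big)\le C/A+CA^4c^2.$$

Choose $A$ and then $c$ so that this is at most $1/10$.

Let $p'\bar\Phi(t)=1$, so that $t^2\sim2c\sqrt N$. By (27), there is a constant $A'$ with the following property. The conditional probability of $\{T_{X^*}\le t\}$ is at most $1/5$ if $|y|^2\ge1+A'/\sqrt N$, and at least $4/5$ if $|y|^2\le1-A'/\sqrt N$.

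By (28), the two events $\{\pm(|\eta|^2-1)\ge2A'/\sqrt N\}$ have probabilities tending to the same $q>0$. Let $f(g)=P(T_{X^*}\le t\mid g)$, averaged over $\chi$ and $\omega$. Its conditional mean is at most $1/5+o(1)$ on the first event and at least $4/5-o(1)$ on the second. Jensen's inequality in $\chi$ now gives

$$E_\chi E\rho_n^*\ge E|f(g)-P(T_X\le t)|\ge3q/5-o(1),$$

where $P(T_X\le t)$ is also averaged over $\chi$. So for large $n$, some admissible $\chi$ has $E\rho_n^*\ge q/2$.

**Parts (iii) and (iv).** Both use a series with rare long excursions. Let $s\gg\log n$ and $\ell=\lfloor s^{1/\nu}\rfloor\le n$. Let $\xi_i$ be i.i.d., equal to $1$ and to $-1$ with probability $e^{-s}$ each, and zero otherwise. Put

$$\zeta_i=s^{1/\alpha}\operatorname{sgn}(\xi_i+\dots+\xi_{i-\ell+1}),\qquad Z=n^{-1/2}\sum_{i=1}^n\zeta_i,$$

with $\operatorname{sgn}(0)=0$. This series is stationary and centered, and $E\exp(|\zeta_i|^\alpha/2)\le1+2\ell e^{-s/2}$.

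Its dependence coefficients vanish from lag $\ell$ onward, and are at most $4s^{1/\alpha}e^{-s/2}$ before that. Hence $\Theta_k\le Ce^{-k^\nu/4}$ and $\operatorname{var}(Z)\le Ce^{-s/2}$. Considering the event that $\xi_1=1$ and all other relevant $\xi_i$ vanish, we find

$$P(Z\ge h_n)\ge e^{-s}/2,\qquad h_n=\ell s^{1/\alpha}/\sqrt n\sim s^\tau/\sqrt n.\tag{29}$$

For (iii), take $s=\frac12\log p$. Let the coordinates be independent copies of $\zeta_i$ plus an independent sequence of uniform signs. Each coordinate of $X$ is at least $h_n$ with probability at least $p^{-1/2}/4$. So $P(T_X\ge h_n)\to1$. On the other hand, $P(T_Y\le2\sqrt L)\to1$, while $h_n/\sqrt L\to2^{\tau-1}>2$. Thus $\rho_n\to1$.

For (iv), take $\alpha=\nu=1$, $p'=\lfloor\sqrt p\rfloor$ and $s=\frac12\log p'$. Index the coordinates by pairs $j,k\le p'$, and set $x_{i,(j,k)}=g_{ij}+\zeta_{ik}$. Here the $g_{ij}$ are i.i.d. standard normal, and the $\{\zeta_{ik}\}_i$ are independent copies of $\{\zeta_i\}$, independent of them.

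Let $T$ be the maximum of the $p'$ normalized Gaussian sums. By (29), $T_X\ge T+h_n$ with probability tending to one. The variable $T_Y$ has the law of $T+O_P(\sqrt L\,e^{-s/4})$. Now $T$ lies within $O_P(L^{-1/2})$ of its median, whereas $h_n\sqrt L\asymp(L^5/n)^{1/2}\to\infty$. Hence $\rho_n\to1$. ∎
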